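# How Many Scenarios Does Chance-Constrained DC Optimal Power Flow Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Scenario methods enforce a joint chance constraint in optimal power flow by testing the dispatch against finitely many fluctuations of power injections. We ask how small such a test set can be under Gaussian uncertainty if it must be safe for all operating limits and may exceed the ideal security margins by a factor of at most $\lambda$. The answer is governed by the grid topology. On a radial grid, four scenarios suffice with $\lambda=1$, whatever the grid size, covariance and reliability level, and three do not always suffice. For fixed $\lambda>1$, a family of graphs admits a uniformly bounded number of scenarios if and only if its treewidth is bounded. At treewidth $w\ge2$ and $\lambda=1+\varepsilon$, the worst-case number is $(1/\varepsilon)^{\Theta(w)}$ for small $\varepsilon$. On an arbitrary grid with $J$ constraints, a new importance distribution needs $O_\lambda(J^{1/\lambda^2}\ln^{3/2}J)$ scenarios. The exponent $1/\lambda^2$ is optimal even on planar grids of degree four.

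**Index Terms**—chance-constrained optimization, optimal power flow, scenario approach, treewidth

## I. Introduction

A dispatch has to be chosen before the output of wind and solar plants is known. The joint chance-constrained optimal power flow (OPF) problem accounts for this by requiring all line and generation limits to hold simultaneously with probability at least $1-\eta$ [1]; see [2] for the version with individual constraints. A standard way to handle this requirement is to impose the limits in a finite number of scenarios. Each scenario adds a copy of the network model, so their number should be small.

With $d$ decision variables, the classical guarantee calls for at least about $d/\eta$ random scenarios [3]. Lukashevich, Gorchakov, Vorobev, Deka and Maximov [1] identified a polytope $\mathcal P_{in}$ of redundant fluctuations and sampled outside it with the mixture of [4]. When all $J$ constraints are random, their bound is at least of order $dJ\ln J$. Another approach inflates the samples or rescales the problem [5], [6]. For Gaussian noise and a scaling factor $s$, it asymptotically replaces $1/\eta$ by $\eta^{-1/s^2}$, but it keeps the factor $d$.

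Scenarios can also be designed or compressed. Data-driven design works well in experiments on AC networks [7]. A sample can be replaced by its bounding box [8] or by the vertices of its convex hull [9], and scenario reduction with approximation guarantees is studied in robust optimization [10]. For the related problem of sizing tree-shaped potential networks, quadratically many scenarios suffice [11].

To our knowledge, the *smallest possible* number of scenarios for a given grid has not been studied. The question is meaningful only with a cap on conservatism, since a few enormous fluctuations are always safe. We show that the natural cap is a dilate of $\mathcal P_{in}$, and we write $N(\lambda)$ for the smallest number of scenarios at conservatism $\lambda\ge1$. Our results are the following.

1. Every radial grid has $N(1)\le4$, and this is sharp. Already at treewidth two, $N(1)$ can be linear in the number of buses.
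2. For $\lambda>1$, $N(\lambda)$ is uniformly bounded on a family of graphs exactly when the family has bounded treewidth. The upper bound extends to optimized participation factors.
3. For every grid and every $\lambda>1$, importance sampling gives $N(\lambda)=O_\lambda(J^{1/\lambda^2}\ln^{3/2}J)$. No method of choosing scenarios achieves a smaller exponent.

These upper bounds involve neither $\eta$ nor $d$, and they are sublinear in $J$. They certify the entire feasible set of the scenario problem and also bound its cost.

Two of our tools come from the theory of graph realizations. Graphs of treewidth two can be realized in a normed plane by intersecting circles [12], [13], and Euclidean realizations can be folded into low dimension along a tree decomposition [13], [14]. For Euclidean realizations, bounded treewidth is also necessary for bounded dimension [15]. These results prescribe edge lengths, which correspond to line limits only. A scenario must also respect the margin at each bus, and in particular vanish at buses without uncertainty. This changes the answers, as item 1 shows at treewidth two.

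Section II defines the problem. Section III gives the constructions, Section IV gives test cases that prove the lower bounds, and Section V lists what remains open.

## II. Background and Problem Setup

### A. Notation

The grid is a connected graph $\mathcal G=(V,E)$ with $n$ buses, $m$ lines, susceptances $\beta_{uv}>0$ and Laplacian $B$. A vector of injections $p$ is *balanced* if its entries sum to zero. It then determines the angles $\theta$, up to a constant, through $p=B\theta$. All injections, dispatches and scenarios below are balanced.

Each injection $p_v$ and each angle difference across a line has an upper and a lower limit, which may be chosen independently. As in [1], we write these $J=2m+2n$ constraints as
$$\mathcal P=\{p:\ \omega_i^\top p\le b_i,\ 1\le i\le J\}.$$
The rows $\omega_i$ come in opposite pairs.

The injections are $p=x+\xi$, where $x$ is the dispatch and $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\ne0$. The entry of $\xi$ at the slack bus $o$ balances the others. Put
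$$\sigma_i=\|\Sigma^{1/2}\omega_i\|_2,\qquad K=\{s:\ \omega_i^\top s\le\sigma_i\ \text{for all } i\}.$$
The polytope of [1] is $\mathcal P_{in}=\Phi^{-1}(1-\eta)K$, where $\Phi$ is the standard normal distribution function.

Throughout, $0<\eta\le1/2$, and $z>0$ is the unique number with $\mathbb P(\xi\in zK)=1-\eta$. The union bound gives
$$z\le\bar z:=\Phi^{-1}(1-\eta/J)\le\sqrt{2\ln(J/\eta)}.\tag{1}$$

### B. Problem Setup

The joint chance-constrained OPF problem minimizes a cost over
$$X_\eta=\{x:\ \mathbb P(x+\xi\in\mathcal P)\ge1-\eta\}.$$
Costs, forecasts and limits change from one dispatch interval to the next. We therefore look for scenarios that depend only on the network, $\Sigma$ and $\eta$, and that serve every cost and every vector of limits $b$.

### C. Scenario Approach

A finite nonempty scenario set $S$ replaces $X_\eta$ by $X_S=\{x:\ x+S\subset\mathcal P\}$. This tightens constraint $i$ by the *margin* $r_i=\max_{s\in S}\omega_i^\top s$. Call $S$ *safe* if
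$$\mathbb P(\omega_i^\top\xi\le r_i\ \text{for all } i)\ge1-\eta,\tag{2}$$
and *$\lambda$-tight* if $S\subset\lambda zK$. The next statement explains both terms.

**Proposition II.1.** *Let $\lambda>0$ and $\eta_\lambda=\Phi(-\lambda z)$. Then $X_S\subset X_\eta$ for all $b$ if and only if $S$ is safe, and $X_{\eta_\lambda}\subset X_S$ for all $b$ if and only if $S$ is $\lambda$-tight. No set has both properties when $\lambda<1$.*

*Proof.* Membership in $X_S$ means $\omega_i^\top x+r_i\le b_i$ for all $i$. So (2) implies $X_S\subset X_\eta$, and the choice $x=0$, $b=r$ gives the converse.

Every $x\in X_{\eta_\lambda}$ satisfies $b_i-\omega_i^\top x\ge\lambda z\sigma_i$, and hence lies in $X_S$ if $S$ is $\lambda$-tight. Conversely, if $r_i>\lambda z\sigma_i$, choose $b_i$ strictly between these numbers and all other limits large. Then $0\in X_{\eta_\lambda}\setminus X_S$.

Finally, for a $\lambda$-tight set the probability in (2) is at most $\mathbb P(\xi\in\lambda zK)$. This is below $1-\eta$ when $\lambda<1$. ∎

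Define **$N(\lambda)$ as the least size of a safe, $\lambda$-tight scenario set.** For such a set, the optimal cost lies between the chance-constrained optima at levels $\eta$ and $\eta_\lambda$. The case $\lambda=1$, where $\eta_1\ge\eta/J$, is the best guarantee of this form that any scenario set can give.

The function $N$ is nonincreasing. The most likely failure points $z\Sigma\omega_i/\sigma_i$, taken over rows with $\sigma_i>0$, show that $N(1)\le J$. In a pure DC model one can also impose the margins directly. What $N(\lambda)$ measures is how many operating states are needed to express them, for instance in a fixed list of stress tests.

## III. Algorithms

### A. Idea and Sketch

Each construction produces margins with
$$z\sigma_i\le r_i\le\lambda z\sigma_i\quad\text{for all } i,\tag{3}$$
which implies safety and $\lambda$-tightness. A sample from the mixture in [1] is aimed at one face of $\mathcal P_{in}$. We instead want each scenario to reach many faces of $zK$ while staying inside $\lambda zK$. Such a scenario need not be a probable state of the grid.

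On a tree, we solve for all margins exactly with two vectors and their negatives. At small treewidth, we replace $\Sigma$ by a low-rank matrix with the same $\sigma_i$. On general grids, we tilt the Gaussian law according to its largest normalized constraint value.

The number $z$ enters only as a final scale factor. If it is unknown, $\bar z$ can be used instead. The set is then still safe, and $\eta_\lambda$ becomes $\Phi(-\lambda\bar z)$.

### B. Radial Grids

The first construction does not need Gaussian uncertainty.

**Theorem III.1.** *Let $\mathcal G$ be a tree, and let $\mathcal U=-\mathcal U$ be a nonempty compact set of balanced vectors. There are $s^1,s^2$ such that $S=\{\pm s^1,\pm s^2\}$ has margins $r_i=\max_{s\in\mathcal U}\omega_i^\top s$ for all $i$. In particular, $N(1)\le4$.*

*Proof.* For $A\subset V$ let $h(A)=\max_{s\in\mathcal U}|\sum_{v\in A}s_v|$. Then $h(V)=0$, and for a disjoint union $A=A'\cup A''$,
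$$|h(A)-h(A')|\le h(A'')\le h(A)+h(A').\tag{4}$$

Root the tree. The flow on a line is the total injection in the subtree below it. Thus every constraint is a multiple of the sum over a subtree or over a single bus. Any two of these sets are nested or disjoint. We can therefore split $V$ in two repeatedly, down to single buses, so that all of them occur.

We assign to each set $A$ of this hierarchy a vector $y_A\in\mathbb R^2$ with $\|y_A\|_\infty=h(A)$, starting from $y_V=0$. Suppose that $y_A$ is known and $A$ splits into $A'$ and $A''$. Let $y$ run over the connected set $\{\|y\|_\infty=h(A')\}$. The continuous function $\|y_A-y\|_\infty$ takes the values $|h(A)-h(A')|$ and $h(A)+h(A')$: take $y$ parallel or opposite to $y_A$, or any $y$ if $y_A=0$. By (4), it equals $h(A'')$ at some $y$. Set $y_{A'}=y$ and $y_{A''}=y_A-y$.

Define $(s^1_v,s^2_v)=y_{\{v\}}$. Summing over $v\in A$ gives $y_A$ for every $A$ in the hierarchy. Hence $s^1$ and $s^2$ are balanced, and the larger of their absolute sums over $A$ is $h(A)$. This proves the first claim. For the second, take $\mathcal U=\{z\Sigma^{1/2}u:\|u\|_2\le1\}$. ∎

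Each split solves a piecewise linear equation of constant size. Given the $2n-1$ values $h(A)$, the construction takes $O(n)$ operations. The theorem also compresses data: on a tree, any sample together with its negatives can be replaced by four scenarios without changing the feasible set.

### C. Grids of Bounded Treewidth

A tree decomposition of $\mathcal G$ is a tree whose nodes $t$ carry sets $V_t\subset V$. The two ends of each line must lie in a common $V_t$, and the nodes containing any given bus must form a nonempty subtree. The treewidth is the least possible value of $\max_t|V_t|-1$.

The folding argument of [13], [14] preserves the variances of angle differences. It does not preserve those of the injections, because the lines at one bus may be spread over many sets $V_t$. We therefore fold partial sums of flows together with the angles.

**Lemma III.2.** *Let $\mathcal G$ have treewidth at most $w$, and put $k=3w+3$. There is a matrix $T\in\mathbb R^{n\times k}$ with balanced columns such that $\|T^\top\omega_i\|_2=\sigma_i$ for all $i$.*

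*Proof.* Take a rooted decomposition with $|V_t|\le w+1$. After duplicating nodes, each node has at most two children. Assign each line to one node that contains both its ends.

Let $\xi=B\theta$ with $\theta_o=0$. We regard centered random variables as vectors, with covariance as the inner product. For $v\in V_t$, let $q_{t,v}$ be the total flow out of $v$ on lines assigned to $t$ or to its descendants. By the subtree property,
$$q_{t,v}=\sum_{uv\text{ assigned to }t}\beta_{uv}(\theta_v-\theta_u)+\sum_{t'\text{ child of }t,\ v\in V_{t'}}q_{t',v}.\tag{5}$$
Let $H_t$ be spanned by the $\theta_v$ with $v\in V_t$ and by the $q_{t',v}$ with $t'$ a child of $t$ and $v\in V_t\cap V_{t'}$. Then $\dim H_t\le k$, and $q_{t,v}\in H_t$ by (5).

Going down from the root, choose linear isometries $U_t:H_t\to\mathbb R^k$ such that $U_{t'}=U_t$ on $H_t\cap H_{t'}$ whenever $t'$ is a child of $t$. This is possible because an isometry from a subspace of $H_{t'}$ into $\mathbb R^k$ extends to $H_{t'}$ when $\dim H_{t'}\le k$.

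The vector $\tilde\theta_v=U_t\theta_v$ is the same for all $t$ containing $v$, since these nodes are connected. Induction from the leaves, using (5) and $q_{t',v}\in H_t\cap H_{t'}$, shows that $U_tq_{t,v}$ is the corresponding partial flow computed from $\tilde\theta$. At the highest node $t$ containing $v$, all lines at $v$ are counted. Hence
$$U_t\xi_v=\sum_u\beta_{uv}(\tilde\theta_v-\tilde\theta_u).$$

Let $\tilde\Theta$ have rows $\tilde\theta_v^\top$, and set $T=B\tilde\Theta$. For every bus or line constraint $i$ we have found a node $t$ with $T^\top\omega_i=U_t(\omega_i^\top\xi)$. This vector has length $\sigma_i$. ∎

It remains to discretize a sphere whose dimension does not depend on $n$.

**Theorem III.3.** *If $\mathcal G$ has treewidth at most $w$ and $0<\varepsilon\le1$, then*
$$N(1+\varepsilon)\le6(w+1)\,(9/\varepsilon)^{(3w+2)/2}.$$

*Proof.* Let $Y$ be a maximal $\sqrt\varepsilon$-separated subset of the unit sphere in $\mathbb R^k$. The open balls of radius $\sqrt\varepsilon/2$ around its points are disjoint and lie in the shell with radii $1\pm\sqrt\varepsilon/2$. Comparing volumes gives
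$$|Y|\le2k(1+2/\sqrt\varepsilon)^{k-1}\le2k(9/\varepsilon)^{(k-1)/2}.$$
By maximality, every unit vector has inner product at least $1-\varepsilon/2\ge1/(1+\varepsilon)$ with some point of $Y$. By Lemma III.2, the set $S=(1+\varepsilon)zTY$ satisfies (3). ∎

The construction also covers automatic generation control, where the margins depend on the decision. With participation factors $\alpha$ summing to one, the injections are $x+\xi+\xi_o(\alpha-e_o)$, where $e_o$ is the coordinate vector of the slack bus. The random part of constraint $i$ is $(\omega_i+ce_o)^\top\xi$ for a number $c$ depending on $i$ and $\alpha$.

Add $\xi_o$ to every space $H_t$ in Lemma III.2, so that $k=3w+4$. Then $U_t\xi_o=T^\top e_o$ for all $t$, and $T$ reproduces the standard deviation of $(\omega_i+ce_o)^\top\xi$ for every $c$. For all $\alpha$ at once, the set $(1+\varepsilon)\bar zTY$ therefore has margins between $\bar z$ and $(1+\varepsilon)\bar z$ standard deviations. By the union bound, every pair $(x,\alpha)$ feasible for these scenarios meets the joint chance constraint.

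### D. Importance Sampling on General Grids

Consider the seminorm $M(s)=\max_{i:\sigma_i>0}\omega_i^\top s/\sigma_i$. For $\lambda>1$, let $D_\lambda$ be the distribution whose density with respect to $\mathcal N(0,\Sigma)$ is
$$\frac1Z\exp\Big(\frac{M(\xi)^2}{2\lambda^2}\Big),\tag{6}$$
where $Z$ is the normalizing constant. A scenario is obtained by drawing $\xi\sim D_\lambda$ and scaling it to the boundary of $\lambda zK$. With $t_j=\omega_j^\top\xi/\sigma_j$, and using only rows with $\sigma_j>0$, the steps are:

1. Choose a row $i$ uniformly. Draw $t_i\sim\mathcal N(0,\lambda^2/(\lambda^2-1))$, then draw $\xi$ from its nominal law given $t_i$.
2. Accept $\xi$ with probability $\max_je^{t_j^2/(2\lambda^2)}\big/\sum_je^{t_j^2/(2\lambda^2)}$. Otherwise return to step 1.
3. Output $s=\lambda z\,\xi/M(\xi)$.

The proposal has density proportional to $\sum_je^{t_j^2/(2\lambda^2)}$, so an accepted point has law exactly (6). At most $J$ proposals are needed on average. The use of a mixture over rows follows [4].

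**Theorem III.4.** *Let $\lambda>1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, a set of $N$ independent scenarios generated in this way satisfies (3), provided that*
$$N\ge\sqrt{2\pi}\,\frac{\lambda^2}{\lambda^2-1}\Big(1+\frac{2\sqrt{2\ln J}}{\lambda-1}\Big)\,J^{1/\lambda^2}\ln\frac J\delta .$$

*Proof.* Under the nominal law, $\mathbb P(e^{M(\xi)^2/2}>y)\le J/y$ by the union bound. Integrating the quantile function gives
$$Z\le\int_0^1(J/u)^{1/\lambda^2}du=\frac{\lambda^2}{\lambda^2-1}J^{1/\lambda^2}.\tag{7}$$

Every output lies in $\lambda zK$, and rows with $\sigma_i=0$ have margin zero. Fix a row with $\sigma_i>0$, and let $\mu_i$ be the probability that one output satisfies $\omega_i^\top s\ge z\sigma_i$. Write $\xi=t\bar s+g$, where $t=t_i$ and $\bar s=\Sigma\omega_i/\sigma_i$. Under the nominal law, $t$ is standard normal and independent of $g$. By Cauchy–Schwarz, $M(\bar s)=1$.

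The event in question is $\lambda t\ge M(t\bar s+g)$. For fixed $g$, the right side is 1-Lipschitz in $t$. So the event is a half-line $t\ge t_0$, where
$$M(t_0\bar s+g)=\lambda t_0,\qquad 0\le t_0\le M(g)/(\lambda-1).$$
At $t_0$ the tilt (6) cancels the Gaussian factor $e^{-t^2/2}$ exactly. For $t=t_0+\tau$ with $\tau\ge0$, we have $M(\xi)/\lambda\ge\max(t_0-\tau,0)$, and hence $M(\xi)^2/\lambda^2\ge t_0^2-2t_0\tau$. Therefore
$$\sqrt{2\pi}\,Z\mu_i\ \ge\ \mathbb E\int_0^\infty e^{-2t_0\tau-\tau^2/2}\,d\tau\ \ge\ \mathbb E\frac1{1+2t_0}\ \ge\ \frac1{1+2\mathbb Et_0}.\tag{8}$$
Here the expectations are over the nominal law of $g$. The last two steps use the standard lower bound on the Mills ratio and Jensen's inequality.

The variable $M(g)$ is a maximum of at most $J$ centered Gaussians of variance at most one. Thus $\mathbb Et_0\le\sqrt{2\ln J}/(\lambda-1)$. By (7) and (8), $N\mu_i\ge\ln(J/\delta)$, so row $i$ is missed with probability at most $\delta/J$. A union bound over the rows finishes the proof. ∎

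Condition (3) can be checked after sampling. One can thus draw scenarios until it holds, and the resulting guarantee is deterministic.

## IV. Test Cases and Lower Bounds

We test the constructions on grids for which $N(\lambda)$ can be bounded from below analytically. These bounds apply to every safe, $\lambda$-tight set, however it is generated.

Say that an instance *has dimension $k$* if $\xi=F\zeta$ with $\zeta\sim\mathcal N(0,I_k)$, the matrix $F$ is injective, and $K$ lies in its range. We then identify scenarios with points of $\mathbb R^k$. The unit vectors $F^\top\omega_i/\sigma_i$ with $\sigma_i>0$ are the *normals* of the instance. In these coordinates $K$ is circumscribed about the unit ball, with one facet for each distinct normal.

### A. Paths and Fans

A safe, 1-tight set must touch every facet of $zK$. Otherwise its margins cut a set of positive probability from $zK$, and (2) fails.

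**Proposition IV.1.** *There is a four-bus path with $N(1)=4$. For every even $n\ge4$, there is a planar $n$-bus grid of treewidth two with $N(1)\ge2n-3$.*

*Proof.* On the path, put the slack at one end and independent standard fluctuations at the other buses. The ten facets of $K$ come from $\xi_1,\xi_2,\xi_3$, $\xi_1+\xi_2$ and $\xi_1+\xi_2+\xi_3$. A point on four facets would give one of the false identities
$$\pm1\pm1=\sqrt2,\qquad \pm\sqrt2\pm1=\sqrt3,\qquad \pm1\pm1\pm1=\sqrt3 .$$
So three scenarios touch at most nine facets. Theorem III.1 gives equality.

The second grid is a fan. Fix $a>1$ and take a path $v_{-L},\dots,v_L$ with unit susceptances. Join each $v_j$ to the slack by a line of susceptance $a+a^{-1}-2$. Define $\xi=B\theta$ by
$$\theta_o=0,\qquad\theta(v_j)=a^j\zeta_1+a^{-j}\zeta_2 .$$
The injections at the interior buses of the path vanish, so they also vanish for every point of $K$. This condition is a second-order recurrence for the angles, and hence the instance has dimension two.

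The lines have normals proportional to $\pm(a^{2j},1)$ and $\pm(a^{2j+1},-1)$. These are $2(4L+1)$ distinct vectors, and a point of a polygon lies on at most two sides. Thus $N(1)\ge4L+1=2n-3$. ∎

### B. Grids with Prescribed Normals

Define a graph $\Gamma_{k,L}$ as follows. It has $L$ columns, each a path $a_0,c_1,a_1,c_2,\dots,a_{k-1},c_k$. The copies of $a_0$ in consecutive columns are joined, and so are the copies of each $c_j$. We call these $k+1$ horizontal paths *rails*.

This graph is a subdivision of the $(k+1)\times L$ lattice. It is planar, with $2kL$ buses, degree at most four and treewidth at most $k+1$.

**Lemma IV.2.** *Let $u_1,\dots,u_L\in\mathbb R^k$ be unit vectors, $k\ge2$. There is an instance of dimension $k$ on $\Gamma_{k,L}$ whose normals include all $u_\ell$. On any connected graph with a $\Gamma_{k,L}$ minor, the same holds up to an arbitrarily small error in each $u_\ell$.*

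*Proof.* After changing signs, all $u_\ell$ have positive inner product with some vector. Choose a basis close to that vector, and let $f_1,\dots,f_k$ be its dual basis. Then $u_\ell=\sum_j\gamma_{\ell j}f_j$ with all $\gamma_{\ell j}>0$.

In column $\ell$, give the line $a_{j-1}c_j$ susceptance $\rho_j=\gamma_{\ell j}/\gamma_{\ell,j+1}$ for $j<k$. All other lines have susceptance one. For $\zeta\in\mathbb R^k$, set $y_0=0$ and $y_j-y_{j-1}=(-1)^{k-j}f_j^\top\zeta$. Impose the following $2kL$ equations on the angles:

- (i) in the first column, $\theta(a_0)=0$ and $\theta(c_j)=y_j$;
- (ii) the angle difference on every rail line is zero;
- (iii) the injection at every copy of $c_1,\dots,c_{k-1}$ is zero.

By (i) and (ii), rail $j$ has angle $y_j$. In column $\ell$, put $\Delta_j=\theta(c_j)-\theta(a_{j-1})$. Then $\Delta_1=y_1$, and (iii) reads $\Delta_{j+1}=y_{j+1}-y_j-\rho_j\Delta_j$. So the system has a unique solution $\theta(\zeta)$, and
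$$\Delta_k=\sum_j\rho_j\cdots\rho_{k-1}\,f_j^\top\zeta=u_\ell^\top\zeta/\gamma_{\ell k}.$$

Set $\xi=B\theta(\zeta)$. The last line of column $\ell$ has normals $\pm u_\ell$. The quantities in (ii) and (iii) have zero variance, so they vanish on $K$. After a shift of angles, each point of $K$ also satisfies (i) for exactly one $\zeta$. Hence the instance has dimension $k$.

Now let a connected graph have a $\Gamma_{k,L}$ minor. Partition its buses into connected sets, one for each bus of $\Gamma_{k,L}$, and choose a rooted spanning tree in each set. Represent each line of $\Gamma_{k,L}$ by one line between the corresponding sets, with the susceptance above. Give the tree lines susceptance $1/\tau$ and all remaining lines susceptance $\tau$. Impose (i) and (iii) at the roots, (ii) on the representing lines, and zero injection at all non-root buses.

Take as unknowns the root angles and the flows on tree lines. Any other angle is a root angle plus $\tau$ times a signed sum of tree flows. We obtain a square linear system whose coefficients are polynomials in $\tau$.

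At $\tau=0$, each set has a common angle, and the equations at non-root buses determine the tree flows. The injection at a root then equals the total flow out of its set. The remaining equations are exactly those on $\Gamma_{k,L}$, so the system is nonsingular. For small $\tau>0$ it stays nonsingular, and the normals converge to $\pm u_\ell$ as $\tau\to0$. The dimension is $k$ for the same reason as before. ∎

### C. The Role of Treewidth

If the normals point in nearly all directions, then $K$ is almost a ball, and a safe set needs many points.

**Lemma IV.3.** *For $k\ge2$ and $\lambda>1$ there is $\psi>0$ with the following property. If an instance has dimension $k$ and every unit vector is within angle $\psi$ of a normal, then*
$$N(\lambda)\ge\lambda^{-2}(1-\lambda^{-4})^{-(k-1)/2}.$$

*Proof.* Let $\Psi$ be the distribution function of $\|\zeta\|_2$, and define $R$ by $\Psi(R)=1-\eta$. The body $K$ lies between the balls of radii $1$ and $1/\cos\psi$. Hence $z\le R$, and $\lambda zK$ lies in the ball of radius $\Lambda R$, where $\Lambda=\lambda/\cos\psi$. Define $\varphi$ by $\cos\varphi=\cos\psi/\Lambda^2$, and take $\psi$ so small that $\varphi+\psi<\pi/2$.

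Let $S$ be safe and $\lambda$-tight. Call a unit vector *covered* if it is within angle $\varphi+\psi$ of a nonzero scenario, and let $\kappa$ be the covered fraction of the sphere. If $v$ is not covered, a normal within angle $\psi$ of $v$ has margin at most $\Lambda R\cos\varphi=R\cos\psi/\Lambda$. The point $\rho v$ exceeds this margin when $\rho>R/\Lambda$. In any direction, some margin is exceeded when $\rho>\Lambda R$. Safety therefore gives
$$\Psi(R)\le\kappa\,\Psi(\Lambda R)+(1-\kappa)\,\Psi(R/\Lambda).\tag{9}$$

The median of $\chi_k^2$ exceeds $k-2/3$ [16], so $R^2\ge k-1$. For $t\ge0$, the density $f$ of $\ln(\|\zeta\|_2/R)$ then satisfies
$$f(t)/f(-t)=\exp(2kt-R^2\sinh2t)\le e^{2t}.$$
Integrating over $0\le t\le\ln\Lambda$ yields $\Psi(\Lambda R)-\Psi(R)\le\Lambda^2(\Psi(R)-\Psi(R/\Lambda))$. With (9), this gives $\kappa\ge1/(1+\Lambda^2)$.

A cap of angular radius $\vartheta\le\pi/2$ has area at most that of a hemisphere of radius $\sin\vartheta$. It thus occupies at most a fraction $\frac12\sin^{k-1}\vartheta$ of the sphere, and
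$$|S|\ge\frac2{1+\Lambda^2}\,\sin^{1-k}(\varphi+\psi).$$
As $\psi\to0$, the right side tends to $\frac{2}{1+\lambda^2}(1-\lambda^{-4})^{-(k-1)/2}$, which is strictly larger than the claimed bound. ∎

**Theorem IV.4.** *Fix $\eta\in(0,1/2]$.*

*(a) For $w\ge2$ and $0<\varepsilon\le1$, some planar grid of treewidth at most $w$ has*
$$N(1+\varepsilon)\ge\tfrac14(4\varepsilon)^{-\max(1,\,w-2)/2}.$$

*(b) Fix $\lambda>1$ and a family of connected graphs. Then $N(\lambda)$ is bounded over all graphs in the family, all susceptances and all covariances if and only if the family has bounded treewidth.*

*Proof.* For $w\ge3$, apply Lemma IV.2 with $k=w-1$ to a sufficiently fine net of the sphere. For $w=2$, use the fan, whose normals become dense in the circle as $a\to1$ and $a^L\to\infty$. Part (a) follows from Lemma IV.3 and the inequality $1-(1+\varepsilon)^{-4}\le4\varepsilon$.

In (b), sufficiency follows from Theorem III.3. For necessity, fix $k$ and a sufficiently fine net of size $L$. By the theorem of Robertson and Seymour [17], any fixed planar graph is a minor of every graph of large enough treewidth. A family of unbounded treewidth therefore contains a graph with a $\Gamma_{k,L}$ minor. By Lemma IV.2, the bound of Lemma IV.3 holds for some instance on that graph. This bound tends to infinity with $k$. ∎

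### D. Optimality of the Sampling Exponent

Transmission grids are sparse and nearly planar. These properties alone do not allow a better exponent than that of Theorem III.4.

**Theorem IV.5.** *Fix $\lambda\ge1$ and $\eta\in(0,1/2]$. There are planar grids of degree at most four, with $n\to\infty$, such that $N(\lambda)\ge n^{1/\lambda^2-o(1)}$.*

*Proof.* Let $L\to\infty$ and $k=\lceil\ln^2L\rceil$. Let $c(y)$ be the fraction of the unit sphere in $\mathbb R^k$ with first coordinate above $y$. We use the standard estimate $\ln c(y)=-(1+o(1))ky^2/2$, valid when $y\to0$ and $ky^2\to\infty$.

There are unit vectors $u_1,\dots,u_L$ such that, for every unit $v$ and every $y$,
$$\tfrac12Lc(y)-Q\ \le\ \#\{\ell:u_\ell^\top v>y\}\ \le\ 2Lc(y)+Q,\tag{10}$$
where $Q=Ck\ln L$ and $C$ is an absolute constant. Indeed, half-spaces have VC dimension $k+1$. By the relative deviation inequalities of Vapnik and Chervonenkis [18, Thm. 5.1], independent uniform vectors therefore satisfy (10) with positive probability.

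Realize these vectors as normals on $\Gamma_{k,L}$, so that $n=2kL$ and $J\le6n$. Define $y_0$ by $Lc(y_0)=4Q$. Then $y_0=(1+o(1))\sqrt{2\ln L/k}$. By (10), every cap $\{u:u^\top v>y_0\}$ contains at least $Q$ of the $u_\ell$. In particular, $K$ lies in the ball of radius $1/y_0$.

Let $S$ be safe and $\lambda$-tight. Choose $\rho=(1+o(1))\sqrt k$ with $\mathbb P(\|\zeta\|_2\ge\rho)=0.9$. Let $A$ be the set of $\ell$ for which $u_\ell$ has margin above $\rho y_0$.

We claim that $|A|>L/16$. Otherwise, the cap around $v=\zeta/\|\zeta\|_2$ contains on average at most $Q/4$ vectors indexed by $A$. By Markov's inequality, with probability at least $3/4$ it contains some $u_\ell$ with $\ell\notin A$. If also $\|\zeta\|_2\ge\rho$, the margin of this $u_\ell$ is exceeded. The two events are independent and $0.9\cdot0.75>\eta$, which contradicts safety.

Each scenario has length at most $\lambda z/y_0$. By (1), the inequality $u_\ell^\top s>\rho y_0$ forces
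$$\frac{u_\ell^\top s}{\|s\|_2}>\frac{\rho y_0^2}{\lambda\sqrt{2\ln(J/\eta)}}=(1+o(1))\frac{y_0}\lambda .$$
By (10), one scenario accounts for at most $L^{1-1/\lambda^2+o(1)}$ elements of $A$. Hence $|S|\ge L^{1/\lambda^2-o(1)}=n^{1/\lambda^2-o(1)}$. ∎

### E. Other Uncertainty Models

*a) Independent fluctuations.* The lattice instances have correlated injections. Correlation is unnecessary if we give up planarity and bounded degree.

Join $k$ buses with independent injections $\zeta_j$ to the slack by unit lines. Write $u_\ell$ as a positive multiple of $a-a'$, where $a$ and $a'$ are positive vectors with coordinate sums below one. Add a bus without fluctuation, joined to bus $j$ with susceptance $\tau a_j$ and to the slack with susceptance $\tau(1-\sum_ja_j)$. Do the same for $a'$, and join the two new buses with susceptance $\tau^2$. Repeat this for every $\ell$.

As $\tau\to0$, the two new angles tend to $a^\top\zeta$ and $a'^\top\zeta$, so the normals of the line between them tend to $\pm u_\ell$. The instance has dimension $k$, treewidth at most $k+2$, $n=2L+k+1$ and $J=O(kL)$. For small $\tau$, (10) holds with $Q+1$ in place of $Q$. The lower bounds $(1/\varepsilon)^{\Omega(w)}$, for $w\ge4$, and $n^{1/\lambda^2-o(1)}$ therefore persist.

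*b) Non-Gaussian sets.* Theorem III.1 handles every symmetric set $\mathcal U$. No size-independent bound of that generality holds at treewidth two, even with a factor $\lambda$.

Take a complete binary tree of depth $H$. Replace each internal node $t$ by a line $tt'$, attach its two children to $t'$, and join every leaf to the root. Use unit susceptances. Deleting the root leaves a forest, so the treewidth is at most two. Let $\mathcal U$ consist of the injections for which the root angle is zero, $\theta_{t'}=\theta_t$, and the children of $t$ have angles $\theta_t\pm a_t$ with $|a_t|\le1$.

Suppose that the margins of $S$ are between one and $\lambda$ times those of $\mathcal U$. The margins of the lines $tt'$ and the buses $t'$ are zero, so each scenario has the same form, with $|a_t|\le\lambda$. Each leaf must reach angle $H$ in some scenario. The angles along a random descent form a martingale, so by Azuma's inequality one scenario serves at most a fraction $e^{-H/(2\lambda^2)}$ of the leaves. Thus $|S|\ge n^{\Omega(1/\lambda^2)}$.

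Table I collects the Gaussian results.

**Table I.** Worst-case number of scenarios, for any fixed $\eta\le1/2$.

| Grid | Conservatism | Lower bound | Upper bound |
|---|---|---|---|
| radial | $1$ | $4$ | $4$ |
| treewidth 2 | $1$ | $\Omega(n)$ | $O(n)$ |
| treewidth $\le w$, $w\ge2$ | $1+\varepsilon$ | $\frac14(4\varepsilon)^{-\max(1,w-2)/2}$ | $6(w+1)(9/\varepsilon)^{(3w+2)/2}$ |
| planar or arbitrary | $\lambda>1$ | $J^{1/\lambda^2-o(1)}$ | $O_\lambda(J^{1/\lambda^2}\ln^{3/2}J)$ |

## V. Conclusion

The number of scenarios needed to enforce a Gaussian joint chance constraint in DC OPF, uniformly over the limits, depends on topology and can be bounded independently of the reliability level. Four suffice on trees. At any fixed conservatism $\lambda>1$, bounded treewidth characterizes independence from the grid size, and the worst-case exponent in $J$ is $1/\lambda^2$.

The results are theoretical, and the constants for meshed grids are too large to promise savings on small test systems. Two questions remain open. One is the exact exponent of $1/\varepsilon$ at treewidth $w$, which we have determined only up to a constant factor. The other is whether planarity and independent injections together allow fewer scenarios than either does alone.
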